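# The Price of Resolving Conflicts First in Preference Queries over Taxonomic Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Ciaccia, Martinenghi and Torlone answer preference queries over taxonomic domains by rewriting the preferences with two operators, transitive closure (T) and specificity-based refinement (S). They single out the sequences TST and STST, both of which were cheap in their experiments. We ask what the initial S costs in the worst case, when the formula and the finite taxonomies are part of the input.

We show that comparing two tuples, or deciding whether a tuple is among the best, is EXPTIME-complete under TST and 2EXPTIME-complete under STST. If every statement has at most two clauses, TST becomes $\Pi_2^p$-complete, and P-complete if the number of attributes is also bounded. STST gains nothing from short statements. With one clause per statement it is still 2EXPTIME-complete, and it is EXPTIME-complete on a single attribute. Thus STST is harder than TST without any complexity-theoretic assumption.

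Finally, STST takes polynomial time for a bounded number of attributes with forest-shaped taxonomies, provided that the statements are negation-free single clauses mentioning every attribute on both sides, and no two of them are opposite.

## 1 Introduction

People state preferences as general rules with exceptions. A system that uses such preferences to select tuples must chain the rules together, and must also let the exceptions prevail. In the framework of Ciaccia, Martinenghi and Torlone [4], these tasks belong to two operators on preference formulas. The operator T composes statements, and the operator S deletes from a statement whatever a more specific statement contradicts. The order in which they run affects the shape of the result.

**Example 1.** A catalog lists the hotels Alfama and Belém in Lisbon, and Douro and Ribeira in Porto. Each of them lies below the value *hotel* and below its city. A traveler prefers Lisbon, with two exceptions:

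- hotel ∧ Lisbon $\succeq$ hotel ∧ Porto,
- Ribeira $\succeq$ Alfama,
- Douro $\succeq$ Belém.

If T runs first, each statement it derives joins the left side of one input statement to the right side of one input statement. If S runs first, the general rule becomes

$$(\text{Alfama}\succeq\text{Douro})\ \lor\ (\text{Belém}\succeq\text{Ribeira}),$$

a single statement that matches the hotels of the two cities one to one. With more hotels and cities, T then has to compose such matchings, and a few matchings can generate exponentially many others. ∎

The sequences proposed in [4] are TST and STST. In the experiments reported there, both rewritings take less than a second, and STST tends to return fewer best tuples. No worst-case analysis of the rewritings is given. Example 1 does not supply one either, since an algorithm might compare two tuples without building the rewritten formula.

**Problem.** *To determine the inherent cost of comparing tuples under TST and under STST, and hence the price of resolving conflicts before the first transitive closure.*

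Table 1 gives the answer for finite, explicitly listed taxonomies. The *width* of a formula is the largest number of clauses in one of its statements.

| Attributes | Width | TST | STST |
|---|---|---|---|
| bounded | bounded | P | EXPTIME |
| unbounded | bounded | $\Pi_2^p$ | 2EXPTIME |
| bounded | unbounded | EXPTIME | EXPTIME |
| unbounded | unbounded | EXPTIME | 2EXPTIME |

*Table 1: Each entry is a completeness result. The bound is any constant $\geq1$ for attributes and any constant $\geq2$ for width. The STST entries also hold at width 1.*

Three effects account for the doubly exponential entries. The first S turns short statements into succinctly described relations. The following T composes these relations into doubly exponentially many statements. The second S uses those statements as inference rules.

Our contributions are:

- upper bounds for both sequences, including the fact that at bounded width the last closure of TST reduces to a $\Pi_2^p$ test (Section 3);
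- matching lower bounds, which hold for relations with only two tuples (Section 4);
- a class of formulas on which STST is tractable, with a proof that three of its restrictions are each needed (Section 5).

Section 2 fixes the model and states the main theorem. Earlier work is discussed in Section 6, and Section 7 concludes. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Data and Preference Model

We use the model of [4], which builds on the preference formulas of Chomicki [2]. A *taxonomy* is a finite poset $(V,\leq)$, given explicitly. It is *functional* if each value has at most one parent, and *flat* if distinct values are incomparable. A schema has $d$ attributes, each with a taxonomy. Its tuples form the domain $D=V_1\times\dots\times V_d$.

A *predicate* has the form $x[A]\leq v$ or, when negated, $x[A]\not\leq v$. A *clause* consists of two conjunctions of predicates, called its *sides*. If the sides define the sets $U,V\subseteq D$, the clause denotes $U\times V$. A *statement* is a disjunction of clauses, and we identify it with the nonempty relation it denotes. A *formula* is a set of statements, and its preference relation is their union.

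The *rows* and *columns* of a statement are the first and second components of its pairs. We write $P^{-1}$ for the inverse of $P$, and

$$PQ=\{(x,z): (x,y)\in P \text{ and } (y,z)\in Q\text{ for some }y\}.$$

Distinct statements $P$ and $Q$ are *opposite* if $Q=P^{-1}$.

### 2.2 Operations on Preferences

Let $\langle F\rangle$ be the set of nonempty products $P_1\cdots P_k$, with $k\geq1$, of statements of $F$. Let $\max F$ be the set of statements of $F$ that are maximal under inclusion.

**Definition 1 (The operators [4]).** We put $F^{\mathsf T}=\max\langle F\rangle$.

A statement $Q$ *overrides* $P$ if $Q^{-1}\subsetneq P$. A *round* simultaneously replaces every statement $P$ by

$$P\setminus\bigcup\{Q^{-1}: Q\text{ overrides }P\}$$

and discards the empty results. The formula $F^{\mathsf S}$ is obtained by performing rounds until nothing changes and then applying $\max$.

These are Algorithms 1 and 2 of [4], including the removal of subsumed statements that follows each of them. Satisfiability and implication have their exact meaning over $D$, as in the definitions of [4]. We do not use the pairwise contradiction test suggested there, which is inexact when, for instance, negated predicates exhaust a flat taxonomy.

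A sequence X of operators is applied from left to right, and $\succeq_{\mathsf X}$ is the relation of $F^{\mathsf X}$. In particular, $\succeq_{\mathsf{XT}}$ is the transitive closure of $\succeq_{\mathsf X}$.

Call a statement *inert* if it contains a pair whose reverse belongs to no statement of the formula.

**Lemma 1.** *The following hold during an application of S.*

*(a) A statement that is unchanged by a round overrides nothing in the next round.*

*(b) An inert statement remains inert and never overrides anything.*

*(c) If $(x,y)$ belongs to some statement initially, then $(x,y)$ or $(y,x)$ belongs to some statement at the end.*

### 2.3 Decision Problems

**Definition 2 (Dominance and best tuples).** The problem $\mathrm{Dom}(\mathsf X)$ takes the taxonomies, a formula and two tuples $a,b$, and asks whether $a\succeq_{\mathsf X}b$.

The problem $\mathrm{Best}(\mathsf X)$ takes the taxonomies, a formula, a set $r$ of tuples and $a\in r$. It asks whether no $b\in r$ satisfies both $b\succeq_{\mathsf X}a$ and $a\not\succeq_{\mathsf X}b$.

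Completeness refers to logarithmic-space reductions for P, and to polynomial-time many-one reductions otherwise.

**Theorem 1.** *For TST and STST, both Dom and Best are complete for the classes in Table 1. All lower bounds hold for flat taxonomies and with $|r|=2$. Those for a bounded number of attributes hold for one attribute. Those for STST hold at width 1, and those for TST at bounded width hold at width 2.*

The theorem combines Propositions 1–4 below. Since $\mathrm P\neq\mathrm{EXPTIME}\neq\mathrm{2EXPTIME}$, it yields unconditional separations.

**Corollary 1.** *On formulas of width 1 over one attribute, $\mathrm{Dom}(\mathsf{TST})$ has a polynomial-time algorithm and $\mathrm{Dom}(\mathsf{STST})$ has none. On unrestricted inputs, there is no polynomial-time reduction from $\mathrm{Dom}(\mathsf{STST})$ to $\mathrm{Dom}(\mathsf{TST})$.*

## 3 Upper Bounds

### 3.1 Counting derived statements

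The last T of a sequence need not be carried out on statements, because only its relation matters. The cost is governed by the number of statements that the preceding T passes to S.

**Lemma 2.** *If $F$ has $m$ statements and width $w$, then $|\langle F\rangle|\leq m^22^{w^2}$. The relation $\succeq_{\mathsf{TST}}$ can be computed in time polynomial in the input size, $|D|$ and $|\langle F\rangle|$. The same holds for $\succeq_{\mathsf{STST}}$ with $|\langle F^{\mathsf S}\rangle|$ in place of $|\langle F\rangle|$.*

As Example 1 shows, S can increase the width. For STST we therefore use the trivial bound $|\langle F^{\mathsf S}\rangle|\leq2^{|D|^2}$. The size of $D$ is polynomial for bounded $d$ and at most exponential in general, so we obtain the following.

**Proposition 1.** *The P, EXPTIME and 2EXPTIME upper bounds of Table 1 hold for Dom and Best.*

### 3.2 The last closure

For bounded width and many attributes, the last T of TST poses a reachability problem in a graph of exponential size. Such problems are typically PSPACE-complete. By Lemma 1(c), however, tuples that are mutually preferable after T remain joined in at least one direction after S. We can therefore use the dominating-set certificates that Tantau [15] and Nickelsen and Tantau [11] developed for tournaments.

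**Lemma 3.** *Let $a\succeq_{\mathsf T}b$ and $C=\{x: a\succeq_{\mathsf T}x\succeq_{\mathsf T}a\}$. For $Y\subseteq C$, put*

$$N(Y)=Y\cup\{x\in C: y\succeq_{\mathsf{TS}}x\text{ for some }y\in Y\}.$$

*Then $a\not\succeq_{\mathsf{TST}}b$ if and only if $b\in C$ and there is $Y\subseteq C$, with $|Y|\leq1+\log_2|D|$, such that $N(Y)$ contains $a$ but not $b$, and no pair of $\succeq_{\mathsf{TS}}$ leads from $N(Y)$ to $C\setminus N(Y)$.*

**Proposition 2.** *At bounded width, $\mathrm{Dom}(\mathsf{TST})$ and $\mathrm{Best}(\mathsf{TST})$ are in $\Pi_2^p$.*

## 4 Lower Bounds

Our domains have the form $\Lambda\times\{0,1\}^n$. A tuple consists of a *label* and a *position*, and we also read positions as numbers. A *block* is a set $L\times C$, where $L\subseteq\Lambda$ and $C$ is a subcube of $\{0,1\}^n$. A *rectangle* is a Cartesian product of two blocks.

With one flat attribute for the label and one for each bit, a rectangle is a single clause: the set $L$ is defined by excluding every other label. If the domain has polynomial size, we may instead regard it as one flat attribute. Then every Cartesian product of two sets is a single clause.

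### 4.1 Specificity as deduction

**Example 2.** Consider the statements $\{x\}\times\{e\}$, $\{e\}\times\{x,y\}$ and $\{y,z\}\times\{e\}$. In the first round, the first statement reduces the second to $\{(e,y)\}$. In the next round, this reduces the third to $\{(z,e)\}$. In effect, S has derived $y$ from $x$, and then $z$ from $y$. ∎

A *path system* has finitely many nodes, some of which are *axioms*, a set of *rules* $c\leftarrow c_1,c_2$, and a *goal* node $c_*$. The *derivable* nodes form the least set that contains the axioms and is closed under the rules. Deciding whether the goal is derivable is P-complete [5]. After deleting useless rules, we may assume that the head of a rule is neither an axiom nor one of its own premises.

To accommodate more nodes than tuples, we represent nodes by sets. A *code* gives each node $c$ three nonempty sets of tuples $[c]_0,[c]_1,[c]_2$. We require that sets with different subscripts are disjoint, and that $[c]_j\subseteq[c']_j$ implies $c=c'$. Take three further tuples $e,g,p$, and a set $Z$ that contains $g$, $p$ and all code sets, but not $e$. Define two families:

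- $\mathcal A$ contains $\{g,p\}$, the set $[c]_0$ for each axiom $c$, and the *rule set* $[c]_0\cup[c_1]_1\cup[c_2]_2$ for each rule;
- $\mathcal B$ contains the *goal set* $[c_*]_0\cup\{g\}$ and the *copy sets* $[c]_0\cup[c]_j$ for all nodes $c$ and $j\in\{1,2\}$.

Each family is an antichain under inclusion.

**Definition 3 (Encoding).** A formula $G$ *encodes* the path system if $\{g,p\}\times\{e\}\in G$, and the statements of $G^{\mathsf T}$ that meet $Z\times\{e\}$ or $\{e\}\times Z$ are exactly

$$A\times\{e\}\quad(A\in\mathcal A)\qquad\text{and}\qquad\{e\}\times B\quad(B\in\mathcal B).$$

The outcome of the deduction must survive the final closure. For this purpose, take new tuples $a,b,z$, and let $G^+$ be $G$ together with

$$P_0=\{(g,e),(a,b)\},\qquad Q_0=\{(b,a),(b,z)\}.$$

**Lemma 4.** *Let $G$ encode a path system. For the input formula $G^+$ we have $a\succeq_{\mathsf{TST}}b$. Moreover, $b\succeq_{\mathsf{TST}}a$ if and only if the goal is not derivable.*

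### 4.2 Generating the rules by transitivity

The rules need not be listed in $G$. We let the nodes be the configurations of an alternating machine. Products of two permutations enumerate all tape contents, and one further factor turns a tape into an instance of a machine instruction.

We say that $G$ is *given by exceptions* on $\Omega=\Lambda\times\{0,1\}^n$ if each $R\in G$ is presented as a list of rectangles whose union is $\Omega^2\setminus R$.

**Lemma 5.** *Let $\mathcal L$ be a language in 2EXPTIME. From a word $x$ one can construct in polynomial time a formula $G$, given by exceptions on a set $\Lambda\times\{0,1\}^n$, such that:*

*(a) $G$ encodes a path system whose goal is derivable exactly when $x\in\mathcal L$, and $e,g$ have position 0;*

*(b) no statement of $G^+$ overrides another.*

*If $\mathcal L$ is in EXPTIME, one can take $n=O(\log|x|)$.*

### 4.3 What the initial S adds

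An initial S can produce each statement of $G$ from one general clause and its exceptions. The difficulty is that the exceptions stay in the formula, where T composes them with everything else.

We handle this with two copies of $\Omega$. The intended statements act on both copies at once, whereas a product involving an exception has all its rows in one copy. Such a product cannot subsume an intended statement, and we arrange that it is either subsumed or inert.

**Lemma 6.** *Let $G$ be a nonempty formula given by exceptions, let $e,g$ be distinct tuples at position 0, and suppose that no statement of $G^+$ overrides another. One can construct in polynomial time a formula $F$, with more labels and the same $n$, such that:*

*(a) every statement of $F$ is a rectangle, and no two are opposite;*

*(b) on $\{a,b,z\}$, the relation of $F^{\mathsf{STST}}$ equals that of $(G^+)^{\mathsf{TST}}$.*

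**Proposition 3.** *The P, EXPTIME and 2EXPTIME lower bounds of Theorem 1 hold.*

### 4.4 TST with two clauses per statement

One entry of Table 1 remains. A second clause can protect a statement from being subsumed during T, and the first round of S can then delete that clause. The later rounds construct a layered graph in which one can climb from layer $\ell$ to layer $\ell+1$ exactly when a formula $\varphi(\ell,\cdot)$ is satisfiable.

**Proposition 4.** *$\mathrm{Dom}(\mathsf{TST})$ and $\mathrm{Best}(\mathsf{TST})$ are $\Pi_2^p$-hard at width 2, for flat taxonomies and $|r|=2$.*

## 5 A Tractable Case for STST

The lower bounds contrast with the running times measured in [4]. The next result accounts for part of the difference. Call a formula *positive* if it has no negated predicate and both sides of every clause mention every attribute.

**Theorem 2.** *Fix the number of attributes, and consider formulas without opposite statements. Then $\mathrm{Dom}(\mathsf{STST})$ and $\mathrm{Best}(\mathsf{STST})$ are in P if*

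1. *the width is 1,*
2. *the formula is positive, and*
3. *the taxonomies are functional.*

*If any one of these three conditions is dropped, both problems are EXPTIME-complete, already for one attribute.*

Under the three conditions, two statements that can be composed can always be composed through one most generic tuple. Their product therefore forgets which row was matched with which column. Example 1 escapes this argument because the hotels in Lisbon have no greatest element.

The synthetic workloads of [4] satisfy all three conditions and use at most five attributes. They fall under Theorem 2 unless two generated statements happen to be opposite.

## 6 Related Works and Discussion

The operators and the two sequences are due to Ciaccia, Martinenghi and Torlone [4]. Their worst-case comparison of TST and STST concerns how much the sets of best tuples can differ. We use only their definitions, and none of our proofs relies on their classification of operator sequences. We know of no earlier complexity bounds for these rewritings.

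Chomicki [3] shows that the transitive closure of a preference formula with equality and rational-order constraints can be computed in exponential time. Dominance is PSPACE-complete for general CP-nets [8]. For the Datalog-based preference theories of Cornelio, Loreggia and Saraswat [6], it is PSPACE-complete without recursive rules and EXPTIME-complete with them. Dominance under STST is provably harder than all three dominance problems, although a clause cannot even say that two tuples agree on an unspecified value. Specificity is also known to cause intractability in inheritance networks, where Selman and Levesque [13] prove NP-hardness for a different, path-based notion.

Several ingredients of our proofs are classical. Example 2 is a form of unit resolution, which is P-complete [9]. Generating many rule instances from a small description resembles grounding in Datalog [7], and Kozen [10] used products of a few transformations to obtain hardness results. The second exponential follows the usual pattern for succinct inputs [12]. The certificate in Lemma 3 and the $\Pi_2^p$-completeness of reachability in succinct tournaments come from [15, 11], and the layered graph of Proposition 4 is of the kind used for that result. What is new here is the realization of these mechanisms by T and S, which act on all statements at once, including the auxiliary ones.

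Our bounds concern combined complexity. For a fixed formula and fixed taxonomies, the rewriting is done once and does not depend on the data. The lower bounds also use the conventions of Definition 1: rounds are simultaneous, and subsumed statements are removed at the end of each operator.

## 7 Conclusions

Resolving conflicts before the first transitive closure raises the complexity of preference queries from EXPTIME to 2EXPTIME. For single-clause statements on one attribute, it turns a polynomial-time problem into an EXPTIME-complete one. Since the bounds concern a question about two tuples, no better representation of the rewritten formula can avoid them.

Two finer questions remain open. For TST at width exactly 1 we have given only upper bounds. We also do not know whether Theorem 2 needs the exclusion of opposite statements.

## A Proofs

### Proof of Lemma 1

(a) Suppose that the round leaves $Q$ unchanged, turns $P$ into $P'$, and that $Q^{-1}\subsetneq P'$. Then $Q^{-1}\subsetneq P$, so the round removed $Q^{-1}$ from $P$, a contradiction.

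(b) Rounds add no pairs. Hence the reverse of the distinguished pair never appears, and that pair is never removed. The inverse of the statement is therefore never contained in a statement.

(c) Before a round, choose a statement $P$ of least cardinality among those containing $(x,y)$ or $(y,x)$. A statement that removed one of these pairs from $P$ would contain the other and be smaller than $P$. So $P$ keeps its pair. The final application of $\max$ does not change the relation. ∎

### Proof of Lemma 2

A product $P_1\cdots P_k$ is a union of sets $U\times V$, where $U$ is the left side of a clause of $P_1$ and $V$ is the right side of a clause of $P_k$. There are at most $m^22^{w^2}$ such unions.

Represent statements by Boolean matrices indexed by $D$. Generate $\langle F\rangle$ by multiplying by members of $F$ until no new matrix appears, and keep the maximal matrices. Every round of S except the last deletes a pair from a statement, so there are at most $|\langle F\rangle|\,|D|^2+1$ rounds. Finally, take the transitive closure of the union. For STST, first compute the matrices of $F^{\mathsf S}$ in the same way. ∎

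### Proof of Lemma 3

Write $\to$ for $\succeq_{\mathsf{TS}}$, which is contained in the transitive relation $\succeq_{\mathsf T}$. If $b\notin C$ or $a=b$, then Lemma 1(c) gives $a\to b$, and both sides of the equivalence are false.

Otherwise, $a$ and $b$ are distinct members of $C$, and every $\to$-path from $a$ to $b$ stays in $C$. A set $Y$ as in the statement excludes such a path.

Conversely, suppose that there is no such path. Let $C_a$ consist of $a$ and the tuples reachable from it within $C$. By Lemma 1(c), any two members of $C_a$ are joined in some direction. Thus every nonempty subset of $C_a$ has a member with edges to at least half of its other members. Starting from $C_a$, repeatedly put such a member into $Y$, and delete it and its out-neighbors. Each step at least halves the remaining set, so $|Y|\leq1+\log_2|D|$. We have $N(Y)=C_a$, which has the required properties. ∎

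### Proof of Proposition 2

At bounded width, the descriptions of products used in Lemma 2 are polynomially many. They can be generated in polynomial time, because one can test whether two sides intersect attribute by attribute. With an NP oracle for inclusion, we obtain the statements $P_1,\dots,P_s$ of $F^{\mathsf T}$.

Once $P_i$ has overridden $P_j$, the remainders of $P_i^{-1}$ and $P_j$ are disjoint. Hence S takes at most $s^2+1$ rounds. Maintain a circuit with inputs $x,y$ and with gates for the current values of all $P_i(x,y)$ and $P_i(y,x)$. In each round, the oracle determines which statements are empty and which override which. The round then adds polynomially many gates. Circuits for $\succeq_{\mathsf T}$ and $\succeq_{\mathsf{TS}}$ are therefore computable in polynomial time with an NP oracle.

To certify $a\not\succeq_{\mathsf{TST}}b$, guess the output of this computation. Checking the guess is in $\mathrm P^{\mathrm{NP}}\subseteq\Sigma_2^p$. Then either check $a\not\succeq_{\mathsf T}b$, or guess the set $Y$ of Lemma 3 and check it by quantifying universally over two tuples. Since $Y$ has polynomial size, the whole condition is in $\Sigma_2^p$.

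By Lemma 1(c), $a$ is best in $r$ exactly when $a\succeq_{\mathsf{TST}}b$ for every $b\in r$ with $b\succeq_{\mathsf T}a$. This is also a $\Pi_2^p$ condition. ∎

### Proof of Lemma 4

**The deduction.** First apply S to $G^{\mathsf T}$ alone. By Definition 3, the statements $A\times\{e\}$ and $\{e\}\times B$ interact only with one another. A round deletes from each current set of one family the current sets of the other family that it properly contains.

We claim that the following holds after any number of rounds.

- The set of an axiom is unchanged, and $\{g,p\}$ is unchanged or has become $\{p\}$.
- The set of a rule $c\leftarrow c_1,c_2$ is $[c]_0\cup\bigcup_{j\in J}[c_j]_j$ for some $J\subseteq\{1,2\}$, and $c_j$ is derivable for each $j\notin J$.
- A copy set $[c]_0\cup[c]_j$ is unchanged, or it has become $[c]_j$ and $c$ is derivable.
- The goal set is unchanged, or it has become $\{g\}$ and $c_*$ is derivable.

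Assume this before a round, and suppose $A\subsetneq B$. As $p\notin B$, the set $A$ contains some $[c]_0$. Thus $B$ is an unchanged copy set or goal set of the same node $c$. The premises of a rule differ from its head, so $A=[c]_0$, and $c$ is derivable.

Suppose instead $B\subsetneq A$. The set $B$ is not an unchanged copy set, again because premises differ from heads. It is not the unchanged goal set, because no $A$ contains both $g$ and a code set. So either $B=\{g\}$ and $A=\{g,p\}$, or $B=[c]_j$ with $c$ derivable and $A$ belongs to a rule whose $j$-th premise is $c$. All these deletions preserve the claim.

When the rounds end, $[c]_0$ is a current set of $\mathcal A$ for every derivable $c$. This holds for axioms. If it holds for both premises of a rule, then their copy sets have been reduced, since otherwise a further round would reduce them. For the same reason, $J=\emptyset$ for that rule. Applying this argument once more to the goal set shows that the statement $\{(e,g)\}$ arises if and only if $c_*$ is derivable.

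**The output.** No statement of $G^+$ joins $\{a,b,z\}$ to another tuple. In a nonempty product with a factor from $G$, therefore, $Q_0$ does not occur and $P_0$ contributes only $(g,e)$. Replacing $P_0$ by $\{g,p\}\times\{e\}$ shows that the product is contained in a member of $G^{\mathsf T}$.

The nonempty products of $P_0$ and $Q_0$ alone are $P_0$, $Q_0$, $\{(a,a),(a,z)\}$, $\{(b,b)\}$ and $\{(a,b)\}$. The last is subsumed by $P_0$. None of them contains a member of $G^{\mathsf T}$, since $\{(g,e)\}\notin G^{\mathsf T}$. Hence

$$(G^+)^{\mathsf T}=G^{\mathsf T}\cup\big\{P_0,\ Q_0,\ \{(a,a),(a,z)\},\ \{(b,b)\}\big\}.$$

The two statements with column $z$ are inert, and $\{(b,b)\}$ overrides nothing. The pair $(b,a)$ occurs only in $Q_0$, so $P_0$ keeps $(a,b)$ and can override only $Q_0$. The statements of $G^{\mathsf T}$ thus evolve as described above.

The statement $P_0$ loses $(g,e)$ exactly when $\{(e,g)\}$ arises. If this never happens, $Q_0$ keeps $(b,a)$. If it happens, $P_0$ becomes $\{(a,b)\}$ and removes $(b,a)$ from $Q_0$. The only pairs that then leave $b$ are $(b,b)$ and $(b,z)$, and none leaves $z$. So the last T does not restore $(b,a)$. ∎

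### Proof of Lemma 5

**The path system.** By [1], EXPTIME equals alternating polynomial space and 2EXPTIME equals alternating exponential space. Fix an alternating machine for $\mathcal L$ with binary branching. Let $N=2^n$ exceed both $|x|$ and its space bound. We can take $n$ polynomial in $|x|$, and logarithmic in the EXPTIME case.

We put the machine in a rotating-tape form. It has disjoint finite sets $K$ of states and $\Sigma$ of symbols, and its configurations are the pairs in $K\times\Sigma^N$. An instruction $(q,\sigma;q_1,\sigma_1;q_2,\sigma_2)$ stands for the rules

$$(q,\sigma u)\leftarrow(q_1,u\sigma_1),\ (q_2,u\sigma_2)\qquad(u\in\Sigma^{N-1}).$$

One turn of the tape simulates one step of the original machine. The head position is marked, and one symbol, initially an end marker, is held in the state so that the mark can move in either direction. Existential choices use alternative instructions, universal choices use the two premises, and other moves use equal premises. Accepting states have no instructions, and a parity bit ensures $q\notin\{q_1,q_2\}$.

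The axioms are the configurations with an accepting state. The goal $c_*$ is the initial configuration, whose tape is $x$ padded with blanks. It is derivable exactly when $x\in\mathcal L$.

**The formula.** The labels are $e,g,p$ and the members of $\{+,-\}\times\Sigma$ and $\{0,1,2\}\times(K\cup\Sigma)$. We also write $e,g,p$ for the corresponding tuples at position 0. Let $W_+$ and $W_-$ consist of the tuples whose labels start with $+$ and $-$, respectively. Let $Z$ consist of $g$, $p$ and the tuples whose labels start with 0, 1 or 2. For $u=u_0\cdots u_{N-1}$, put

$$[u]_\pm=\{(\pm,u_i,i): i<N\},\qquad [q,u]_j=\{(j,q,0)\}\cup\{(j,u_i,i): i<N\}.$$

The sets $[q,u]_j$ form a code. Let $u^\circ$ be the blank tape. The formula $G$ has the following statements.

1. The four statements $\{e\}\times[u^\circ]_+$, $\ \{e\}\times([c_*]_0\cup\{g\})$, $\ [u^\circ]_-\times\{e\}$ and $\{g,p\}\times\{e\}$.
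2. Two permutations of $W_+$ and two of $W_-$. One adds 1 to the position modulo $N$. The other applies a fixed cyclic permutation of $\Sigma$ at position 0, and fixes the tuples at other positions.
3. For each $q\in K$ and $j\in\{1,2\}$, a statement with the pairs from every $(+,\tau,i)$ to $(0,\tau,i)$, $(j,\tau,i)$, $(0,q,0)$ and $(j,q,0)$.
4. For each accepting $q$, a statement with the pairs into every $(-,\tau,i)$ from $(0,\tau,i)$ and $(0,q,0)$.
5. For each instruction, a statement with the pairs into every $(-,\tau,i)$, $i\neq0$, from $(0,\tau,i)$, $(1,\tau,i-1)$ and $(2,\tau,i-1)$. It also has the pairs into every tuple of $W_-$ from $(0,q,0)$, $(0,\sigma,0)$, $(j,q_j,0)$ and $(j,\sigma_j,N-1)$, for $j=1,2$.

Under a statement of kind 3, the image of $[u]_+$ is the copy set $[q,u]_0\cup[q,u]_j$. Under kind 4, the preimage of $[u]_-$ is $[q,u]_0$. Under kind 5, the preimage of $[\tau u]_-$ is the rule set

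$$[q,\sigma u]_0\cup[q_1,u\sigma_1]_1\cup[q_2,u\sigma_2]_2.$$

**Property (a).** Only statements of kind 1 involve $e$. A product with row $e$ therefore has the form $\{e\}\times B$. Consider its last factor of kind 1. Either $B=\{e\}$, or $B$ is the image of $[u^\circ]_+$ or of the goal set under zero or more factors of kinds 2–5.

Each of those factors lies in one of $W_+^2$, $W_+\times Z$, $Z\times W_-$ and $W_-^2$. So if $B$ meets $Z$, it is either the goal set or the image of $[u^\circ]_+$ under some permutations followed by one statement of kind 3. The permutations carry $[u^\circ]_+$ to exactly the sets $[u]_+$. Thus the sets $B$ that meet $Z$ are exactly the members of $\mathcal B$.

Symmetrically, a product with column $e$ has the form $A\times\{e\}$. Taking preimages from its first factor of kind 1 shows that the sets $A$ that meet $Z$ are exactly the members of $\mathcal A$. Both families are antichains, so all these products are maximal. Hence $G$ encodes the path system.

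**Property (b).** Within $G$, a pair and its reverse can occur only among permutations of the same set, or in the second and fourth statements of kind 1. The permutations have equal cardinality. The goal set and $\{g,p\}$ are incomparable. Furthermore, no statement contains $P_0^{-1}$ or $Q_0^{-1}$, and $\{(e,g)\}\notin G$. So nothing in $G^+$ is overridden.

**The exceptions.** Fix $R\in G$ and a pair of labels. The positions $(i,i')$ that $R$ relates are defined by conjunctions and disjunctions of a bounded number of conditions of three types:

- $i'=i$;
- $i'=i+1\bmod N$;
- membership of $i$ or $i'$ in a set that has, or whose complement has, at most $|x|+1$ elements.

Each condition has a conjunctive normal form (CNF) of polynomial size. For the second, use the bit equations $i'_0\neq i_0$ and $i'_{k+1}=i_{k+1}\oplus(i_k\wedge\neg i'_k)$. For the third, use a decision tree with $O(n(|x|+1))$ leaves. A bounded combination of them still has a CNF of polynomial size. Each conjunct of this CNF is false on a product of two subcubes. Together with the two labels, these products give the required rectangles. ∎

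### Proof of Lemma 6

Let $G=\{R_1,\dots,R_m\}$ and $O=\{a,b,z\}$. Take two copies $\Omega^0,\Omega^1$ of $\Omega$ by duplicating the labels, and put $\hat\Omega=\Omega^0\cup\Omega^1$. A superscript $h\in\{0,1\}$ denotes the copy of a tuple or a set. Give $a,b,z$ their own labels and position 0. For each $i$, take a new label $t_i$ and put $E_i=\{t_i\}\times\{0,1\}^n$.

For $R\subseteq\Omega^2\cup O^2$, define

$$\hat R=\{(x^h,y^h):(x,y)\in R\cap\Omega^2,\ h\in\{0,1\}\}\cup(R\cap O^2).$$

This map preserves and reflects inclusion. It commutes with products, inverses, unions and differences.

The formula $F$ consists of the following rectangles, for $1\leq i\leq m$ and $h\in\{0,1\}$. In kind 3, $U\times V$ ranges over the exceptions of $R_i$, and $C$ is the subcube of the block $U$.

| Kind | Statement | Statements containing its inverse |
|---|---|---|
| 1 | $\Phi_i=(\hat\Omega\cup E_i)\times\hat\Omega$ | none |
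| 2 | $\Omega^h\times(\Omega^{1-h}\cup E_i)$ | $\Phi_i$ |
| 3 | $V^h\times\big(U^h\cup(\{t_i\}\times C)\big)$ | $\Phi_i$ |
| 4 | $\Phi_0=\{g^0,g^1,a\}\times\{e^0,e^1,b\}$ | none |
| 5 | $\{e^h\}\times\{g^{1-h},a\}$ | $\Phi_0$ |
| 6 | $\{b\}\times\{g^0,g^1\}$ | $\Phi_0$ |
| 7 | $\{g^h\}\times\{b\}$ | the statement of kind 6 |
| 8 | $Q_0=\{b\}\times\{a,z\}$ | none |

The last column follows from three observations. Only $\Phi_i$ has rows in $E_i$, only $\Phi_0$ has row $a$, and no statement has row $z$. A statement with columns in $E_i$ has its rows in a single copy, and a statement with row $b$ has no other row. Column $b$ occurs only in kinds 4 and 7. All the listed inclusions are proper, which proves (a).

**The first S.** The first round turns $\Phi_i$ into $\hat R_i$ and $\Phi_0$ into $\hat P_0$. It erases the statement of kind 6 and changes nothing else. What remains is $\{\hat R:R\in G^+\}$, together with the statements of kinds 2, 3, 5 and 7, which we call *residual*. A residual statement has all its rows in one copy of $\Omega$, and its columns meet at most one copy.

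By Lemma 1(a), only the $\hat R_i$ and $\hat P_0$ could override anything in the second round. Their inverses have rows in both copies, so they do not override a residual statement. By the hypothesis on $G^+$, they override no other statement either. The rounds therefore stop. Products are monotone in their factors, so applying $\max$ at this point has no effect on the result of the next T.

**The following T.** Call a product *mixed* if it has a residual factor, and *clean* otherwise. The statements $\hat R$ never leave or enter a copy of $\Omega$. By considering the first and last residual factors, we see that a mixed product has all its rows in one copy, and that its columns meet at most one copy.

A clean product has rows in both copies or a row in $O$, so it is not contained in a mixed one. Thus the clean statements of $F^{\mathsf{ST}}$ are exactly the $\hat R$ with $R\in(G^+)^{\mathsf T}$.

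Each set $\Omega^h\times(\Omega^{h'}\cup E_1)$ is a statement of kind 2 or a product of two such statements. A mixed product inside $\Omega^h\times\Omega^{h'}$ is therefore not maximal. Hence every mixed statement of $F^{\mathsf{ST}}$ has a pair that leaves $\hat\Omega$. After the first round no statement has a pair that enters $\hat\Omega$ from outside, and so no product has one. All mixed statements of $F^{\mathsf{ST}}$ are thus inert.

**The last two operators.** By Lemma 1(b), the clean statements evolve under the second S exactly as the statements of $(G^+)^{\mathsf T}$ do. Mixed statements have no rows in $O$, and clean statements lead from $O$ only to $O$. The paths that start in $O$ are therefore the same for $F^{\mathsf{STS}}$ and for $(G^+)^{\mathsf{TS}}$. This proves (b). ∎

### Proof of Proposition 3

In the setting of Lemma 4, the tuple $b$ is best in $\{a,b\}$ exactly when it is weakly preferable to $a$, that is, when the goal is not derivable. The three classes are closed under complement, so each construction below proves hardness of both Dom and Best.

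For an explicit path system, take the singleton code $[c]_j=\{(c,j)\}$, and let $G$ list all statements $A\times\{e\}$ and $\{e\}\times B$. A product that meets $\{e\}\times Z$ equals its last factor, and one that meets $Z\times\{e\}$ equals its first factor. So $G$ encodes the system. On one flat attribute, $G^+$ has width 2 and can be written in logarithmic space. This gives P-hardness for TST.

For a language in EXPTIME, the domain of Lemma 5 has polynomial size. Regard it as one flat attribute, and write each statement of $G^+$ pair by pair. This gives EXPTIME-hardness for TST at unbounded width.

For a language in 2EXPTIME, Lemmas 5 and 6 give a formula of width 1 on $n+1$ flat attributes. By Lemmas 4 and 6(b), this proves 2EXPTIME-hardness for STST. For a language in EXPTIME, the same formula has a domain of polynomial size, and so has width 1 on one flat attribute. This proves EXPTIME-hardness for STST. ∎

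### Proof of Proposition 4

**The graph.** It is $\Pi_2^p$-complete to decide a sentence $\forall\ell\,\exists v\,\varphi(\ell,v)$, where $\varphi$ is in CNF and $\ell$ has $k\geq1$ bits [14]. Let $X$ be the cube of pairs $(\ell,v)$ in which $\ell$ is a number of $k+1$ bits, whose top bit $\varphi$ ignores.

Call a pair $((\ell,v),(\ell',v'))$ *banned* if $\ell'>\ell$, unless $\ell'=\ell+1$ and $\varphi(\ell,v)$ holds. Let $B$ be the set of banned pairs, so that $B\cap B^{-1}=\emptyset$. Put $a=(0,0)$ and $b=(2^k,0)$. The graph $X^2\setminus B$ contains $(b,a)$, and it has a path from $a$ to $b$ exactly when the sentence is true. For both Dom and Best, it therefore suffices to make $\succeq_{\mathsf{TS}}$ equal to $X^2\setminus B$ on $X$, with no pair entering $X$ from outside.

**Pieces.** The condition $\ell'>\ell$ is a disjunction of $k+1$ CNFs, one for each choice of the highest differing bit. The condition "$\ell'=\ell+1$ and $\varphi(\ell,v)$" has a CNF, so its negation is a disjunction of conjunctions of literals. Hence $B^{-1}=R_1\cup\dots\cup R_s$, where the $R_i$ have CNFs of polynomial total size.

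Let $\mathcal J$ consist of the subcubes of $X^2$ that are obtained by fixing one bit or by falsifying one conjunct of some $R_i$. A *piece* is a nonempty set $R_i\cap J$ with $J\in\mathcal J$. There are polynomially many pieces, and they have three properties.

- (i) The complement of a piece is the union of the members of $\mathcal J$ that falsify a conjunct of $R_i$ or reverse a bit fixed by $J$. Call these members its *exceptions*.
- (ii) For $J\in\mathcal J$, the pieces contained in $J$ cover $B^{-1}\cap J$.
- (iii) Some two pieces are disjoint, because $B^{-1}$ has two elements and these differ in a bit.

The nonempty sets $R_i\cap J$ can be recognized in polynomial time, since each is defined by fixing some bits and equating some pairs of bits.

**A formula for S alone.** For each piece $M$, fix one presentation $R_i\cap J$ and take a copy $E_M$ of $X$ with a new label. Write $U_M$ for the copy of $U\subseteq X$ in $E_M$. Put $E=\bigcup_M E_M$ and $Y=X\cup E$. Let $H$ consist of $Y\times Y$ and, for each $M$, the rectangles

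1. $(X\cup E_M)\times X$;
2. $X\times E_M$;
3. $V\times(U\cup U_M)$, for each exception $U\times V$ of $M$.

In the first round, all other statements override $Y\times Y$, which becomes $E\times E$. The statements of kinds 2 and 3 for $M$ also override its statement of kind 1, which becomes $M$ by (i). There are no further overrides. Indeed, the inverses of kinds 2 and 3 have rows in $E_M$. The inverse of kind 1 could lie in kind 3 only if $U=V=X$, and this is impossible because $M\neq\emptyset$.

In the second round, Lemma 1(a) leaves only $E\times E$ and the pieces to consider. No other statement contains $E\times E$. The inverse of a piece lies in $B$, so it can be contained only in statements of kind 3. By (ii), each of these loses exactly its banned pairs. They are inert, since no pair now leads from $E$ to $X$, and so the rounds stop.

No banned pair survives. Conversely, let $(x,y)\in X^2\setminus B$. By (iii), the pair $(y,x)$ lies outside some piece, and so in one of its exceptions. Thus $(x,y)$ belongs to a statement of kind 3 and survives. The relation of $H^{\mathsf S}$ is therefore as required.

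**Protecting the statements from T.** Write $H=\{H_1,\dots,H_m\}$ with $H_1=Y\times Y$. Take new tuples $k_i,k_i'$, with their own labels and position 0. Let $F$ consist of the statements

$$H_i\cup\{(k_i,k_i')\}\qquad\text{and}\qquad\{(k_i',k_i)\}\qquad(1\leq i\leq m).$$

This formula has width 2. A product of two or more statements of the first form lies in $Y\times Y$, so it is subsumed. A nonempty product with the factor $\{(k_i',k_i)\}$ is a single pair on $\{k_i,k_i'\}$. Hence $F^{\mathsf T}$ is $F$ together with the statements $\{(k_i,k_i)\}$ and $\{(k_i',k_i')\}$.

The first round of S deletes exactly the pairs $(k_i,k_i')$. It leaves $H$ and some singletons on the new tuples, which take no further part. On $Y$, the relation of $F^{\mathsf{TS}}$ thus equals that of $H^{\mathsf S}$, and no pair joins $Y$ to a new tuple. ∎

### Proof of Theorem 2

Order $D$ componentwise, and write ${\downarrow}s=\{x:x\leq s\}$. In a functional taxonomy, two values with a common descendant are comparable. Under the three conditions, every statement therefore has the form $P={\downarrow}s\times{\downarrow}t$. Also, every nonempty set ${\downarrow}s\cap{\downarrow}t$ has a greatest element.

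The first round removes from $P$ downward-closed sets that do not contain $(s,t)$. So the remainder $P'$ contains $(s,t)$ and is upward closed within $P$.

Suppose that a remainder $Q'$ overrides $P'$ in the second round. Then $P'$ contains the reverse of the greatest pair of $Q$, and so $Q^{-1}\subseteq P$. A proper inclusion would have removed that pair in the first round, so $Q^{-1}=P$. There are no opposite statements, so $Q=P$. But a finite relation cannot override itself. Hence S stops after one effective round.

Now consider a nonempty product $P_1'\cdots P_k'$ with $k\geq2$, where $P_i={\downarrow}s_i\times{\downarrow}t_i$. Let $\mu_i$ be the greatest element of ${\downarrow}t_i\cap{\downarrow}s_{i+1}$. By upward closure, a path $x_0,\dots,x_k$ through the factors remains a path when every inner $x_i$ is replaced by $\mu_i$. The product therefore equals

$$\{x:(x,\mu_1)\in P_1'\}\times\{y:(\mu_{k-1},y)\in P_k'\}.$$

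This set is determined by $P_1,P_2,P_{k-1},P_k$. For a formula with $m$ statements we get $|\langle F^{\mathsf S}\rangle|\leq m+m^4$, and Lemma 2 gives polynomial time.

For the second assertion, membership in EXPTIME follows from Proposition 1. For hardness, take the one-attribute STST instances of Proposition 3, which have no opposite statements by Lemma 6(a). They can be written in three ways.

- List each statement pair by pair on the flat taxonomy. This satisfies conditions 2 and 3.
- Define each side by negated predicates on the flat taxonomy. This satisfies conditions 1 and 3.
- For each set $L$ that occurs as a side, add two new maximal values whose children are exactly the members of $L$. The conjunction of their two positive predicates defines $L$, and the new values occur in no pair. This satisfies conditions 1 and 2.

All three versions denote the same statements, so they have the same answers. ∎
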